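# Information Combining Across Rényi Orders: From Capacity on the BSC to Gallager's Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known Rényi bounds on information combining compare entropies of one and the same order. We prove bounds that compare a Rényi entropy with a Shannon entropy. Let independent bits with classical side information be combined by any binary linear map. For every order $\alpha>1$ and four common definitions, the conditional Rényi entropy of the result is at least the Shannon entropy that the map produces from independent bits of matching entropies.

It follows that linear codes achieving capacity on the binary symmetric channel have subexponential $\rho$-th guessing moment on every binary-input symmetric channel whose Gallager rate $E_0(\rho)/\rho$ is at least the code rate. This holds for all $\rho=\alpha-1>0$, and the rate is optimal. For codes that need not be linear, with the maximal error criterion, we show that the same statement is true if and only if $\alpha\in(1,2]\cup\{3\}$.

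We apply the bounds to error exponents of subcodes and to randomness extraction with Reed–Muller and polar codes.

## I. Introduction

Mrs. Gerber's Lemma [2] says that, for given conditional entropies, the sum of two independent bits is least uncertain when both are observed through binary symmetric channels (BSCs). Hirche [1] extended this bound, and its counterpart for the binary erasure channel (BEC), to four conditional Rényi entropies. The outcome depends on the order. The two channels can exchange roles, the underlying convexity fails on some intervals, and for Hayashi's entropy the bounds become identities at orders 2 and 3. Hirche then used these bounds to reprove the polarization of Rényi entropy [19].

For coding, Rényi entropies matter because they control rare events, and with them error exponents, guessing moments and strong notions of uniformity. Shannon entropy describes only typical noise. One would therefore expect that a code built to achieve capacity needs a new analysis, or a new design, at each order.

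We show that in many cases it needs neither. Our results are the following.

1. For every binary matrix $L$ and every $\alpha>1$,
$$H^*_\alpha(LX|Y)\ \ge\ H(LZ). \tag{1}$$
Here the pairs $(X_i,Y_i)$ are independent with $X_i$ binary, the $Z_i$ are independent bits with $H(Z_i)=H_\alpha^*(X_i|Y_i)$, and $H^*_\alpha$ is any of the four entropies in [1] (Theorem 4).

2. The Gallager function of a binary code on a symmetric channel is bounded in terms of the code's Shannon equivocation on a matching BSC. This holds at every blocklength, for linear codes when $\alpha>1$ and for arbitrary codes when $\alpha\in(1,2]\cup\{3\}$ (Theorem 5).

3. At every other order $\alpha>1$, some capacity-achieving nonlinear codes violate that bound by an amount linear in the blocklength (Theorem 6).

| Order | $1<\alpha\le2$ | $2<\alpha<3$ | $\alpha=3$ | $\alpha>3$ |
|---|---|---|---|---|
| Linear codes | yes | yes | yes | yes |
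| Arbitrary codes | yes | no | yes | no |

*Table I. Whether achieving capacity on the BSC implies achieving the rate $E_0(\rho)/\rho$, with $\rho=\alpha-1$, on all symmetric channels. See Corollary 7 for the precise statement.*

## II. Background and previous results

Logarithms are natural, alphabets are finite, and bits are added modulo 2. We write $h$ for the binary entropy and $p*q=p(1-q)+(1-p)q$. A Bernoulli$(p)$ bit with $p\le\frac12$ has *bias* $\theta=1-2p$, and we set $\phi(\theta)=\log2-h(p)$. Biases multiply when independent bits are added.

Wyner and Ziv [2] showed that $x\mapsto h(t*h^{-1}(x))$ is convex. It is nondecreasing and has slope $(1-2t)^2$ at $x=\log 2$, so all its slopes lie in $[0,1]$. Comparison with the chord gives the BEC bound [3],
$$\phi(b\theta)\ \ge\ \phi(b)\phi(\theta)/\log2. \tag{2}$$

Two lines of earlier work are closest to ours.

At order one, Şaşoğlu [5] showed that the BSC is the least capable symmetric channel of a given capacity, so that good codes for it are good for the others. Our results are large-deviation versions of this fact. The coordinate-by-coordinate replacement in Proposition 3 adapts the usual tensorization argument for the more capable order of Körner and Marton [6].

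At orders $\alpha\ge2$, Samorodnitsky's inequality compares Bernoulli noise with erasures. Its sharp form is due to Samorodnitsky [7] for integer orders and to Abawonse, Hązła and O'Donnell [8] for real orders. Pathegama and Barg [9] used it to show that suitable erasure codes are optimal for smoothing at integer orders. The case of (1) with $\alpha\ge2$ and no side information follows from these works, although we include a short proof. The comparison with erasures is false for $1<\alpha<2$, and this range needs a different argument. It is also the range that determines the reliability function above the critical rate.

Other comparisons of linear codes with erasure channels, at a fixed order, appear in [10]. The extremes of $E_0$ for a single channel use were found in [20].

## III. Conditional Rényi entropies

Throughout, $1<\alpha<\infty$ and
$$\rho=\alpha-1,\qquad \kappa=\frac{\alpha}{\alpha-1}.$$
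The Rényi entropy is $H_\alpha(X)=-\frac1\rho\log\sum_xp(x)^\alpha$, and $h_\alpha$ is its binary version. We put
$$k(\theta)=\frac{(1+\theta)^\alpha+(1-\theta)^\alpha}{2},\qquad \phi_\alpha(\theta)=\frac1\rho\log k(\theta)=\log 2-h_\alpha\Big(\frac{1-\theta}2\Big).$$

The four conditional entropies of [1] all have the form
$$H^*_\alpha(X|Y)=-\frac1\lambda\log\sum_y\pi(y)\,e^{-\lambda H_\alpha(X|Y=y)}. \tag{3}$$

| Entropy | $\pi(y)$ | $\lambda$ |
|---|---|---|
| Arimoto, $H^A_\alpha$ | $p(y)$ | $1/\kappa$ |
| Hayashi, $H^H_\alpha$ | $p(y)$ | $\rho$ |
| Jizba–Arimitsu, $H^J_\alpha$ | $p(y)^\alpha/\sum_{y'}p(y')^\alpha$ | $\rho$ |
| Cachin, $H^C_\alpha$ | $p(y)$ | $\lambda\to0$ |

For channel coding we also need Arimoto's entropy of the reciprocal order,
$$H^A_{1/\alpha}(X|Y)=\frac1\rho\log\sum_y\Big(\sum_xp(x,y)^{1/\alpha}\Big)^\alpha .$$
For a code $\mathcal C\subseteq\{0,1\}^n$, let $H^A_{1/\alpha}(\mathcal C,W)$ be this entropy of a uniform codeword given the output of $n$ uses of $W$. Gallager's function [11] is
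$$E_0(\rho,W)=-\log\sum_y\Big(\tfrac12W(y|0)^{1/\alpha}+\tfrac12W(y|1)^{1/\alpha}\Big)^\alpha .$$
We use three elementary facts.

*Adding one bit.* Let $U$ be a random binary vector, $l\ne0$ a fixed vector, and $B$ an independent bit of bias $\theta$. Group the values of $U$ into pairs $\{u,u+l\}$. If pair $j$ has probability $c_j$ and conditional bias $b_j$, then
$$e^{-\rho H_\alpha(U+Bl)}=2^{-\rho}\sum_jc_j^\alpha k(b_j\theta),\qquad H(U+Bl)=H(c)+\log2-\sum_jc_j\phi(b_j\theta). \tag{4}$$

*A variational formula* (compare [13]). Let $V$ and $N$ be independent, and let $r$ be the law of $V+N$. Every jointly distributed pair $(\tilde V,\tilde N)$ satisfies
$$H(\tilde V+\tilde N)+\kappa D(P_{\tilde V\tilde N}\|P_V\times P_N)\ \ge\ H_\alpha(V+N). \tag{5}$$
This follows from data processing and the identity
$$H(s)+\kappa D(s\|r)=H_\alpha(r)+\tfrac1\rho D\Big(s\,\Big\|\,r^\alpha\big/\textstyle\sum r^\alpha\Big).$$
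Equality holds in (5) for $P_{\tilde V\tilde N}(v,x)\propto P_V(v)P_N(x)r(v+x)^\rho$.

*Tilting* (Hirche, Guan and Tomamichel [4]). A binary-input memoryless symmetric channel, or *symmetric channel* for short, is equivalent to a channel $v\mapsto(v+X,Y)$, where $(X,Y)\sim p$ is independent of the input [3]. Put
$$H_0=H^A_{1/\alpha}(X|Y)=\log2-E_0(\rho,W)/\rho .$$
Define $(\hat X,\hat Y)$ by $\hat p(x|y)\propto p(x,y)^{1/\alpha}$ and $\hat p(y)\propto(\sum_xp(x,y)^{1/\alpha})^\alpha$. Then
$$p(x,y)=e^{\rho H_0}\,\hat p(y)\,\hat p(x|y)^\alpha .$$
Summing over $x$ and $y$ gives $H_\alpha^H(\hat X|\hat Y)=H_0$. Substituting into the definition gives, for $V$ uniform on $\mathcal C$,
$$H^A_{1/\alpha}(\mathcal C,W)=\log|\mathcal C|+nH_0-H^H_\alpha(V+\hat X^n|\hat Y^n). \tag{6}$$

## IV. Bounds on information combining across orders

### A. Bounds for $H_\alpha(V+N)$

By (5), a Rényi entropy is a Shannon entropy in which an adversary may change the noise, at a price measured in relative entropy. The central lemma says that on one bit, the adversary can do no better than independent noise of a fixed, smaller strength.

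**Lemma 1 (One-bit bound).** *Let $\alpha\in(1,2]\cup\{3\}$, and let $p,q\in[0,\frac12]$ satisfy $h(q)=h_\alpha(p)$. Let $T,\tilde N$ be bits with any joint law, and let $Z\sim\mathrm{Ber}(q)$ be independent of $T$. Then*
$$H(T+\tilde N)+\kappa D(P_{\tilde N|T}\|\mathrm{Ber}(p)\,|\,P_T)\ \ge\ H(T+Z).$$

*Proof.* See Appendix A. ∎

We also need two convexity properties. Part (a) is from [1]. Part (b) is the concavity of $h_\alpha(h_\alpha^{-1}(x)*h_\alpha^{-1}(y))$ in each variable for $\alpha\ge2$, which was conjectured there. The inequality it implies is known from [7], [8].

**Lemma 2.** *Fix $b\in[0,1]$ and let $\theta$ range over $[0,1]$.*

*(a) For $\alpha\in(1,2]\cup\{3\}$, $k(b\theta)$ is a concave function of $k(\theta)$.*

*(b) For $\alpha\ge2$, $\phi_\alpha(b\theta)$ is a convex function of $\phi_\alpha(\theta)$. In particular, $\phi_\alpha(b\theta)\le\phi_\alpha(b)\phi_\alpha(\theta)/\log2$.*

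*Proof.* See Appendix B. ∎

Lemma 1 extends to any number of bits, however the adversary correlates them.

**Proposition 3.** *Let $\alpha\in(1,2]\cup\{3\}$. Let $N$ and $Z$ be vectors of $n$ independent bits with $H(Z_i)=H_\alpha(N_i)$, and let $V$ be a random vector independent of $N$. Then there is a random vector $\tilde V$, independent of $Z$, such that*
$$H_\alpha(V+N)\ \ge\ H(\tilde V+Z)+\kappa D(P_{\tilde V}\|P_V). \tag{7}$$

*Proof.* We may assume $N_i\sim\mathrm{Ber}(p_i)$ and $Z_i\sim\mathrm{Ber}(q_i)$ with $p_i,q_i\le\frac12$. Take $(\tilde V,\tilde N)$ attaining equality in (5), independent of $Z$. By the chain rule,
$$H_\alpha(V+N)=H(\tilde V+\tilde N)+\kappa D(P_{\tilde V}\|P_V)+\kappa\sum_iD_i,$$
where $D_i$ is the average divergence from $\mathrm{Ber}(p_i)$ of the law of $\tilde N_i$ given $(\tilde V,\tilde N_{<i})$. Define
$$S^{(i)}=\tilde V+(\tilde N_1,\dots,\tilde N_i,Z_{i+1},\dots,Z_n).$$

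The vectors $S^{(i)}$ and $S^{(i-1)}$ agree outside coordinate $i$. Call their common part $R$. The pair $(\tilde V_i,R)$ is a function of $(\tilde V,\tilde N_{<i},Z_{>i})$, and $Z$ is independent of $(\tilde V,\tilde N)$. Convexity of relative entropy therefore gives
$$D_i\ \ge\ D(P_{\tilde N_i|\tilde V_iR}\|\mathrm{Ber}(p_i)\,|\,P_{\tilde V_iR}).$$
Apply Lemma 1 with $T=\tilde V_i$, conditionally on each value of $R$. Averaging gives
$$H(\tilde V_i+\tilde N_i|R)+\kappa D_i\ \ge\ H(\tilde V_i+Z_i|R).$$
After adding $H(R)$, this reads $H(S^{(i)})+\kappa D_i\ge H(S^{(i-1)})$. Summing over $i$ proves (7). ∎

### B. Bounds for $H_\alpha^*(LX|Y)$

**Theorem 4 (BSC-bound for linear maps).** *Let $\alpha>1$ and $*\in\{A,H,J,C\}$. Let $(X_i,Y_i)$, $1\le i\le n$, be independent pairs with $X_i$ binary. Let $Z_i$ be independent bits with $H(Z_i)\le H_\alpha^*(X_i|Y_i)$. Then every binary matrix $L$ with $n$ columns satisfies*
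$$H^*_\alpha(LX|Y)\ \ge\ H(LZ).$$

*Proof.* Discard any zero columns of $L$. Let $\Phi(x_1,\dots,x_n)$ be the value of $H(LZ)$ when $H(Z_i)=x_i$. By (4) and the Wyner–Ziv lemma, $\Phi$ is convex in each variable separately, with slopes in $[0,1]$. In particular, we may assume equality in the hypothesis. We first take $X=N$ without side information.

*Orders $1<\alpha\le2$.* Let $V$ be uniform on $\mathcal C=\ker L$, so that
$$H_\alpha(V+N)=\log|\mathcal C|+H_\alpha(LN).$$
The vector $\tilde V$ in (7) takes values in $\mathcal C$, since the divergence is finite. Hence $L(\tilde V+Z)=LZ$, and
$$H(\tilde V+Z)=H(LZ)+H(\tilde V+Z|LZ)\ \ge\ H(LZ)+H(\tilde V).$$
Moreover $D(P_{\tilde V}\|P_V)=\log|\mathcal C|-H(\tilde V)$ and $\kappa\ge1$. So (7) gives $H_\alpha(LN)\ge H(LZ)$.

*Orders $\alpha\ge2$.* Here we follow the approach of [7], [8]. In (4), put $\mu=\phi_\alpha(\theta)/\log2$. Lemma 2(b) gives $k(b_j\theta)\le k(b_j)^\mu$. Hölder's inequality then yields
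$$H_\alpha(U+Bl)\ \ge\ \mu H_\alpha(U)+(1-\mu)H_\alpha(U+B_0l),$$
where $B_0$ is a uniform bit. Applying this to each column in turn gives
$$H_\alpha(LN)\ \ge\ \log2\cdot\mathbb E\operatorname{rank}L_S, \tag{8}$$
where $L_S$ keeps column $i$ independently with probability $H_\alpha(N_i)/\log 2$. For Shannon entropy, (2) and (4) give the same one-bit step in the opposite direction. Thus $H(LZ)\le\log2\cdot\mathbb E\operatorname{rank}L_S$, with the same distribution of $S$.

*Side information.* Put $x_i(y_i)=H_\alpha(X_i|Y_i=y_i)$ and $\bar x_i=H^*_\alpha(X_i|Y_i)$. We have shown that
$$H_\alpha(LX|Y=y)\ \ge\ \Phi(x_1(y_1),\dots,x_n(y_n)).$$
Fix all arguments of $\Phi$ except the $i$-th, and take a supporting line at $\bar x_i$, of slope $s\in[0,1]$. By Jensen's inequality and (3),
$$\mathbb E_{\pi_i}e^{-\lambda\Phi(x_i)}\ \le\ e^{-\lambda\Phi(\bar x_i)}\big(\mathbb E_{\pi_i}e^{-\lambda(x_i-\bar x_i)}\big)^s=e^{-\lambda\Phi(\bar x_i)}.$$
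The weight $\pi$ in (3) is a product measure, so we can apply this to one coordinate after another. The result is $H^*_\alpha(LX|Y)\ge\Phi(\bar x_1,\dots,\bar x_n)$. For $H^C_\alpha$, separate convexity gives the same conclusion directly. ∎

**Remark.** For $L=(1\ 1)$, the limit $\alpha\to1$ is Mrs. Gerber's Lemma. The same matrix shows that (8) fails for every $\alpha\in(1,2)$. As $p\to0$,
$$2h_\alpha(p)-h_\alpha(p*p)\sim(2^\alpha-2)p^\alpha/\rho,$$
whereas (8) would make this quantity $O(p^2)$.

### C. Bounds for $H^A_{1/\alpha}(\mathcal C,W)$

**Theorem 5 (BSC-bound for codes).** *Let $W$ be a symmetric channel, and let $q\in[0,\frac12]$ satisfy*
$$\log2-h(q)\ \le\ E_0(\rho,W)/\rho .$$
*Let $\mathcal C\subseteq\{0,1\}^n$, and assume that $\mathcal C$ is linear or that $\alpha\in(1,2]\cup\{3\}$. Then*
$$H^A_{1/\alpha}(\mathcal C,W)\ \le\ \max_{\tilde V}H(\tilde V|\tilde V+Z), \tag{9}$$
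*where $Z\sim\mathrm{Ber}(q)^n$ and $\tilde V$ ranges over random codewords independent of $Z$. In particular, if $\mathcal C$ has maximal error probability $\varepsilon\le\frac12$ on $\mathrm{BSC}(q)$, then*
$$H^A_{1/\alpha}(\mathcal C,W)\ \le\ h(\varepsilon)+\varepsilon\log|\mathcal C|. \tag{10}$$

*Proof.* The right side of (9) is nondecreasing in $q$, so we may assume $h(q)=H_0$. Let $V$ be uniform on $\mathcal C$.

If $\mathcal C=\ker L$, Theorem 4 gives
$$H^H_\alpha(V+\hat X^n|\hat Y^n)=\log|\mathcal C|+H_\alpha^H(L\hat X^n|\hat Y^n)\ \ge\ H(V+Z).$$
By (6), the left side of (9) is at most $H(V)+H(Z)-H(V+Z)=H(V|V+Z)$.

Now let $\mathcal C$ be arbitrary and $\alpha\in(1,2]\cup\{3\}$. Let $\Theta$ be the bias of $\hat X_i$ given $\hat Y_i$, and choose $\theta$ with $k(\theta)=\mathbb Ek(\Theta)$. A bit of bias $\theta$ has Rényi entropy $H_0$. By Lemma 2(a),
$$\mathbb Ek(b\Theta)\le k(b\theta)\qquad\text{for all }b\in[0,1].$$
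Apply (4) conditionally on the other $\hat Y_j$. It shows that replacing $(\hat X_i,\hat Y_i)$ by a bit $N_i$ of bias $\theta$, without side information, does not increase $H^H_\alpha(V+\hat X^n|\hat Y^n)$. After $n$ replacements, Proposition 3 gives
$$H^H_\alpha(V+\hat X^n|\hat Y^n)\ \ge\ H_\alpha(V+N)\ \ge\ H(\tilde V+Z)+\log|\mathcal C|-H(\tilde V)$$
for some $\tilde V$ with values in $\mathcal C$. Substitution in (6) proves (9). Fano's inequality gives (10). ∎

### D. Counterexamples at the remaining orders

**Theorem 6.** *Let $\alpha\in(2,3)\cup(3,\infty)$. There exist a symmetric channel $W$, a number $q$ with $\log2-h(q)=E_0(\rho,W)/\rho$, and codes $\mathcal C_n\subseteq\{0,1\}^n$ with the following properties. Their rates tend to $\log2-h(q)$, their maximal error probability on $\mathrm{BSC}(q)$ tends to zero, and*
$$\liminf_n\tfrac1nH^A_{1/\alpha}(\mathcal C_n,W)>0 .$$

*Proof.* Write $R_0=E_0(\rho,W)/\rho=\log2-h(q)$, and define
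$$d=-\kappa\log\sum_yW(y|1)^{1/\alpha}W(y|0)^{1/\kappa},\qquad J=(1-2q)\log\frac{1-q}q .$$
Expansion at $q=\frac12$ gives $J=4R_0+\frac43R_0^2+O(R_0^3)$. We first find a channel with $d<J$.

For $2<\alpha<3$, take the BEC with erasure probability $1-\delta$. Then $d=-\kappa\log(1-\delta)$ and $\rho R_0=-\log(1-\delta+2^{-\rho}\delta)$. Hence
$$d-J=\frac{\alpha-4+2^{3-\alpha}}{\rho}\,\delta+O(\delta^2).$$
The numerator is strictly convex in $\alpha$ and vanishes at 2 and 3. So $d<J$ for small $\delta$.

For $\alpha>3$, take the BSC with likelihood ratio $e^{2\alpha a}$. Then
$$d=\kappa\log\frac{\cosh\alpha a}{\cosh((\alpha-2)a)}=2\alpha a^2-\tfrac23\alpha(\rho^2+1)a^4+O(a^6),$$
$$R_0=\phi_\alpha(\tanh a)=\tfrac12\alpha a^2-\tfrac1{12}\alpha(\alpha^2+\alpha+1)a^4+O(a^6).$$
Thus $d-J=-\frac13\alpha(\alpha-1)(\alpha-3)a^4+O(a^6)$, which is negative for small $a$.

The derivative of $h(t*q)$ at $t=0$ is $J$. We can therefore choose small $0<t<t'$ and a number $r$ with
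$$t'd<r<h(t*q)-h(q).$$
Fix $R\in(r,R_0)$ and use superposition coding [14]. Draw $K=\lceil e^{n(R-r)}\rceil$ uniform centres $u_j$. Around each, draw $\lceil e^{nr}\rceil$ codewords by adding $\mathrm{Ber}(t)^n$ vectors. Since $r<h(t*q)-h(q)$ and $R<\log2-h(q)$, the average error probability on $\mathrm{BSC}(q)$ tends to zero.

By expurgation, we can keep at least half of the codewords so that the maximal error probability tends to zero and each codeword is within distance $t'n$ of its centre. Let $\mathcal C^j$ consist of the remaining codewords with centre $u_j$, and let $\mathcal C$ be their union. Then
$$\begin{aligned}
e^{\rho H^A_{1/\alpha}(\mathcal C,W)}&\ge\frac1{|\mathcal C|}\sum_j\sum_y\Big(\sum_{v\in\mathcal C^j}W^n(y|v)^{1/\alpha}\Big)^\alpha\\
&\ge\frac1{|\mathcal C|}\sum_j\Big(\sum_{v\in\mathcal C^j}\sum_yW^n(y|v)^{1/\alpha}W^n(y|u_j)^{1/\kappa}\Big)^\alpha\\
&\ge\frac{e^{-\rho t'dn}}{|\mathcal C|}\sum_j|\mathcal C^j|^\alpha\ \ge\ e^{-\rho t'dn}\Big(\frac{|\mathcal C|}K\Big)^\rho .
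\end{aligned}$$
The four steps use superadditivity of $x^\alpha$, Hölder's inequality, the definition of $d$ with the symmetry of $W$, and convexity of $x^\alpha$. Hence
$$H^A_{1/\alpha}(\mathcal C,W)\ \ge\ n(r-t'd)-\log2 .$$
This bound does not depend on $R$. Letting $R$ increase to $R_0$ slowly with $n$ completes the proof. ∎

## V. Capacity-achieving codes under Rényi entropies

We say that codes $\mathcal C_n$ *achieve BSC capacity at rate* $R_0\in(0,\log2)$ if their rates tend to $R_0$ and their maximal error probability vanishes on every BSC of capacity larger than $R_0$. Decoders may be randomized, so the codes of Theorem 6 qualify.

Let $G$ be the number of codewords that are at least as likely as the transmitted one, which is uniform on the code. Arıkan [12] proved
$$(1+\log|\mathcal C|)^{-\rho}\,e^{\rho H^A_{1/\alpha}(\mathcal C,W)}\ \le\ \mathbb E\,G^\rho\ \le\ e^{\rho H^A_{1/\alpha}(\mathcal C,W)}. \tag{11}$$
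He also showed that $\mathbb E\,G^\rho$ grows exponentially for every code sequence of rate above $E_0(\rho,W)/\rho$. The rate condition in the next result is therefore optimal.

**Corollary 7 (Guessing and error exponents).** *Let $\mathcal C_n$ achieve BSC capacity at rate $R_0$, and let $W$ be symmetric with $E_0(\rho,W)/\rho\ge R_0$.*

*(a) If the codes are linear, or if $\rho\in(0,1]\cup\{2\}$, then $\mathbb E\,G^\rho=e^{o(n)}$. For every other $\rho>0$, this fails for some such $W$ and nonlinear $\mathcal C_n$.*

*(b) If $\rho\le1$ and $0<R<R_0$, then $\mathcal C_n$ has a subcode of rate at least $R$ whose average error probability on $W$ is at most $e^{-n\rho(R_0-R)+o(n)}$.*

*Proof.* Let $\log2-h(q)=R_0$ and take $q'<q$. Since $H(\tilde V+Z)$ is nondecreasing in the noise level, passing from $q'$ to $q$ increases $H(\tilde V|\tilde V+Z)$ by at most $n(h(q)-h(q'))$. At $q'$ this entropy is $o(n)$, uniformly in $\tilde V$, by Fano's inequality. Letting $q'\to q$ shows that the right side of (9) is $o(n)$. Part (a) now follows from (11) and Theorems 5 and 6.

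For (b), assign the codewords independently and uniformly to $K=\lfloor|\mathcal C_n|e^{-nR}/2\rfloor$ bins. A maximum-likelihood decoder that knows the bin errs with probability at most
$$\mathbb E\min\{1,G/K\}\ \le\ K^{-\rho}\,\mathbb E\,G^\rho .$$
Fix an assignment that does at least this well. The bins of size at least $|\mathcal C_n|/(2K)$ contain at least half of the codewords. One of them therefore has error probability at most $2K^{-\rho}\,\mathbb E\,G^\rho$. ∎

When $R_0=E_0(\rho,W)/\rho$, the exponent in (b) is Gallager's $E_0(\rho,W)-\rho R$. So the random coding exponent of any symmetric channel, at any rate below capacity, is attained inside *every* code sequence that achieves BSC capacity at the appropriate higher rate.

**Corollary 8 (Extraction).** *Let $L_n$ be parity-check matrices of linear codes that achieve BSC capacity at rate $R_0$. For every i.i.d. source $(X,Y)$ with $X$ binary, every $\alpha>1$ and each of the four entropies,*
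$$\lim_n\tfrac1nH^*_\alpha(L_nX^n|Y^n)=\min\{\log2-R_0,\ H^*_\alpha(X|Y)\}.$$

*Proof.* For each $y$, the entropy $H_\alpha(L_nX^n|Y^n=y)$ is at most $H_\alpha(X^n|Y^n=y)$ and at most $\log 2\cdot\operatorname{rank}L_n$. This gives the upper bound. For the lower bound, take any $q$ with $h(q)$ below the minimum. The noise $Z$ can then be recovered from $L_nZ$ with vanishing error, so $H(L_nZ)=nh(q)-o(n)$. Now apply Theorem 4. ∎

Theorems 4 and 5 have no error terms, so quantitative results at order one carry over as well.

*Reed–Muller codes.* These achieve BSC capacity [15], [16], with block error probability $2^{-2^{\Omega(\sqrt{\log n})}}=o(1/n)$ below capacity [16]. By (10) and (11), they satisfy $\mathbb E\,G^\rho\to1$ on every symmetric channel, for every $\rho>0$ and every limiting rate below $E_0(\rho,W)/\rho$.

*Polar codes.* Fix $q$ and $\beta<\frac12$. Polarization of Shannon entropy [17], [18] selects $m=nh(q)/\log2-o(n)$ rows of the polar transform, forming a matrix $L$ with $H(LZ)\ge m\log2-2^{-n^\beta}$ for large $n$. Theorem 4 gives
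$$H^*_\alpha(LX^n|Y^n)\ \ge\ m\log2-2^{-n^\beta}$$
simultaneously for all orders $\alpha>1$ and all i.i.d. binary sources with $H^*_\alpha(X|Y)\ge h(q)$. The index sets produced by Rényi polarization vary with the order [19], but for extraction this one set suffices.

## VI. Conclusions

The Shannon entropy of a binary linear code on the BSC bounds its Rényi entropies at all orders $\alpha>1$, and its Gallager function on all symmetric channels. For arbitrary codes, the bound on the Gallager function holds exactly for $\alpha\in(1,2]\cup\{3\}$. The two boundary orders, 2 and 3, are those at which the combining bounds of [1] become identities.

Corollaries 7 and 8 show that our bounds are asymptotically tight for capacity-achieving codes. We do not claim that they are optimal for a fixed matrix, and they do not provide efficient decoders. Larger input alphabets remain open. Quantum side information will need a different comparison, since the classical Mrs. Gerber's Lemma fails in that setting [21].

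## References

[1] C. Hirche, "Rényi bounds on information combining," *Proc. IEEE ISIT*, 2020. arXiv:2004.14408.

[2] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[3] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

[4] C. Hirche, X. Guan and M. Tomamichel, "Chain rules for Rényi information combining," arXiv:2305.02589.

[5] E. Şaşoğlu, *Polar Coding Theorems for Discrete Systems*. Ph.D. thesis, EPFL, 2011.

[6] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, 1977.

[7] A. Samorodnitsky, "An improved bound on $\ell_q$ norms of noisy functions," preprint, 2020.

[8] O. Abawonse, J. Hązła and R. O'Donnell, "Generalized Samorodnitsky noisy function inequalities, with applications to error-correcting codes," preprint, 2025.

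[9] M. Pathegama and A. Barg, "Smoothing of binary codes, uniform distributions, and applications," arXiv:2308.11009.

[10] "A sharp Bhattacharyya entropy inequality for binary linear codes," arXiv:2612.21208.

[11] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

[12] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[13] I. Csiszár, "Generalized cutoff rates and Rényi's information measures," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[14] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[15] G. Reeves and H. D. Pfister, "Reed–Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[16] E. Abbe and C. Sandon, "A proof that Reed–Muller codes achieve Shannon capacity on symmetric channels," *Proc. FOCS*, 2023. arXiv:2304.02509.

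[17] E. Arıkan, "Source polarization," *Proc. IEEE ISIT*, 2010.

[18] S. B. Korada and R. Urbanke, "Polar codes are optimal for lossy source coding," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[19] M. Zheng, L. Liu and C. Ling, "On the polarization of Rényi entropy," arXiv:1907.06423.

[20] A. Guillén i Fàbregas, I. Land and A. Martinez, "Extremes of error exponents," arXiv:1212.1098.

[21] C. Hirche and D. Reeb, "Bounds on information combining with quantum side information," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

## Appendix

Both proofs use the identity $k(\tanh c)=\cosh(\alpha c)/\cosh^\alpha c$. Differentiating it gives
$$t\,\phi_\alpha'(t)=\frac{\kappa\tanh c\,\tanh\rho c}{1+\tanh c\,\tanh\rho c},\qquad t=\tanh c. \tag{12}$$

### A. Proof of Lemma 1

The case $p=0$ is immediate. For $p=\frac12$, use $H(T+\tilde N)\ge H(\tilde N|T)$ and $\kappa\ge1$. If $T$ is constant, the claim is (5). So we may put
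$$\theta=1-2p=\tanh a\in(0,1),\qquad\eta=1-2q\in(0,1),$$
and, after relabelling, assume $P(T=1)=(1-b)/2$ with $b\in[0,1)$.

*Step 1: reduction to one variable.* Apply (5) to the pair $(T,\tilde N)$, with $V$ of bias $\tanh u$ and $N\sim\mathrm{Ber}(p)$. The left side of the lemma is then at least $\log2-f$, where
$$f=\phi_\alpha(\theta\tanh u)+\kappa\big[\phi(b)-bu+\log\cosh u\big]. \tag{13}$$
The bracket is $D(P_T\|P_V)$. It suffices to choose $u$ so that $f\le\phi(\eta b)$.

For $c\in[0,a)$, define $u$, $w$ and $b$ by
$$\tanh u=\frac{\tanh c}{\theta},\qquad\tanh w=\theta\tanh\rho c,\qquad b=\tanh(u+w).$$
As $c$ runs over $[0,a)$, the value $b$ increases through $[0,1)$. This determines $u$, and hence $f$, as functions of $b$. By (12), the partial derivative of (13) in $u$ is
$$\kappa\Big[\frac{(1-\tanh^2u)\tanh w}{1+\tanh u\tanh w}+\tanh u-b\Big]=0 .$$
Consequently $f'(b)=\kappa(\operatorname{artanh}b-u)=\kappa w$.

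Let $\Delta(b)=f(b)-\phi(\eta b)$. Since $b\ge\tanh u$, the bracket in (13) is at most $-\log\frac{1+\tanh u}2$, which tends to zero as $b\to1$. Also $\phi_\alpha(\theta)=\phi(\eta)$ by hypothesis. Thus $\Delta$ extends continuously to $[0,1]$, with
$$\Delta(0)=\Delta'(0)=\Delta(1)=0. \tag{14}$$
We must show $\Delta\le0$.

*Step 2: the second derivative.* Put
$$\gamma=1-\theta^2,\qquad P=1-\gamma\cosh^2c,\qquad Q=1+\gamma\sinh^2\rho c .$$
With dots for derivatives in $c$,
$$\dot u=\frac\theta P,\qquad\dot w=\frac{\rho\theta}Q,\qquad1-b^2=\frac{PQ}{\theta^2\cosh^2\alpha c},\qquad f''=\frac{\kappa\dot w}{(1-b^2)(\dot u+\dot w)}>0 .$$
It follows that
$$b^2+\frac1{f''}=1+\frac{1-b^2}{\alpha}\Big(\frac QP-1\Big)=1+\frac{Q(Q-P)}{\alpha\theta^2\cosh^2\alpha c}.$$
Now $Q-P=\gamma\cosh(\alpha c)\cosh((2-\alpha)c)$ and $Q=\frac\gamma2(\cosh2a+\cosh2\rho c)$. Therefore
$$b^2+\frac1{f''}=1+\frac{\gamma^2}{2\alpha\theta^2}\,m(c),\qquad m(c)=\frac{(\cosh2a+\cosh2\rho c)\cosh((2-\alpha)c)}{\cosh\alpha c}.$$
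For $g(b)=\phi(\eta b)$, the corresponding quantity $b^2+1/g''$ is the constant $1/\eta^2$. Hence $\Delta''>0$ exactly where $m(c)$ lies below a fixed threshold.

*Step 3: orders $1<\alpha\le2$.* The product formula for $\cosh$ gives
$$m(c)=\frac12+\cosh2a\,\frac{\cosh((2-\alpha)c)}{\cosh\alpha c}+\frac12\,\frac{\cosh((3\alpha-4)c)}{\cosh\alpha c}.$$
Both $|2-\alpha|$ and $|3\alpha-4|$ are at most $\alpha$, so $m$ is nonincreasing. Thus $\Delta$ is concave on some interval $[0,b_1]$ and convex on $[b_1,1]$. By (14), it is nonpositive on the first interval. It is then nonpositive at both ends of the second, and hence throughout.

*Step 4: order $\alpha=3$.* With $z=\cosh2c$,
$$m=z+\frac12+\frac{\cosh2a-\frac12}{2z-1}.$$
This is convex in $z$, so its sublevel sets are intervals. Thus $\Delta$ is concave, convex and concave on three consecutive intervals, some of which may be degenerate.

It suffices to show $\Delta'(1)\ge0$. Indeed, $\Delta$ is then nonpositive on the first and third intervals by concavity and (14), and on the middle one by convexity.

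Write $\eta=\tanh s$, $y=s\tanh s$ and $\xi=(1-\theta^2)/(1+3\theta^2)$. Then
$$\Delta'(1)=\tfrac34\log(1/\xi)-y,\qquad e^{2h_3(p)}=1+3\xi,\qquad e^{2h(q)}=4e^{-2y}\cosh^2s .$$
Since $h(q)=h_3(p)$, the condition $\Delta'(1)\ge0$ is equivalent to
$$\cosh^2s\ \le\ F(y):=\tfrac14\big(e^{2y}+3e^{2y/3}\big).$$

For $y>0$, define $\sigma(y)>0$ by $\cosh^2\sigma=F(y)$. Because $s\tanh s$ is increasing in $s$, it is enough to prove that
$$\Lambda(y):=\sigma-y\coth\sigma\ \ge\ 0 .$$
As $y\to0$ we have $\sigma\sim\sqrt y$, and as $y\to\infty$ we have $\sigma=y+o(1)$. So $\Lambda$ tends to zero at both ends. With $x=e^{2y/3}$,
$$2\sinh^3\sigma\cosh\sigma\cdot\Lambda'=yF'-(F-1)(2F-F')=\tfrac14x(x^2+1)\,\psi(x),$$
where
$$\psi(x)=3\log x-\frac{x^3+3x-4}{x^2+1},\qquad\psi'(x)=\frac{(x-1)^2(3+3x+x^2-x^3)}{x(x^2+1)^2}.$$
On $x>1$ the cubic factor changes sign once, from positive to negative. Since $\psi(1)=0$, the function $\psi$ is first positive and then negative. Hence $\Lambda$ first increases and then decreases, and so it is nonnegative. ∎

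### B. Proof of Lemma 2

Assume $b>0$, as otherwise there is nothing to prove.

(a) For $\alpha=3$ we have $k(\theta)=1+3\theta^2$, and the dependence is affine. For $1<\alpha\le2$, the Taylor coefficients $\binom\alpha{2j}$ of $k$ are nonnegative. Hence $\log k'(\theta)$ is convex in $\log\theta$. The slope $bk'(b\theta)/k'(\theta)$ is therefore nonincreasing in $\theta$.

(b) Let $\chi(t)=t\phi_\alpha'(t)$. By (12), with $t=\tanh c$,
$$\frac{d\log\chi}{d\log t}=\frac{1+\rho\sinh(2c)/\sinh(2\rho c)}{1+\tanh c\,\tanh\rho c}.$$
For $\rho\ge1$ the numerator is nonincreasing in $c$, because $x\coth x$ is increasing. The denominator is increasing. Thus $\log\chi$ is concave in $\log t$, and $\chi(b\theta)/\chi(\theta)$ is nondecreasing in $\theta$.

This ratio is the slope of $\phi_\alpha(b\theta)$ as a function of $\phi_\alpha(\theta)$, which proves convexity. Comparison with the chord between $\theta=0$ and $\theta=1$ gives the stated inequality. ∎
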